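# On the Capacity of Molecular Communications with Several Ligand Species and a Single SiNW FET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A molecular communication (MC) receiver built on a silicon nanowire (SiNW) field effect transistor (FET) adds the charges of all bound ligands into one current. With one ligand species and $N$ identical receptors, its capacity grows at most as $\frac12\ln N$. We determine how far this can be improved by using $m$ species and choosing the affinities and screened charges of the receptors freely. We assume a memoryless channel, independent single-site receptors at equilibrium, and Gaussian readout noise whose standard deviation is $\sigma$ times the largest current of one receptor. For fixed $m$ and a fixed ratio, at least $e$, between the largest and smallest release, the best capacity in nats is
$$\min\Big\{\tfrac m2\ln N,\ \ \ln^+\tfrac N\sigma,\ \ \tfrac12\ln N+\ln^+\tfrac1\sigma,\ \ \tfrac34\ln N+\tfrac12\ln^+\tfrac1\sigma\Big\}+O(\ln\ln N),$$
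uniformly in $\sigma$, where $\ln^+=\max(\ln,0)$. Receptors of graded lengths attain this value. The converse allows all receptors to be different and cross-reactive, and rests on an entropy inequality of inverse Littlewood–Offord type.

## I. Introduction

In molecular communication (MC), a message is carried by the amounts of molecules that a transmitter releases. A FET coated with receptors converts such a message into an electrical signal, since each bound ligand changes its current in proportion to the ligand's screened charge.

Kuscu and Akan modeled a SiNW FET-based receiver in [1] and derived a closed-form approximation of its capacity in [2]. A similar analysis has since been applied to a Flexure-FET receiver [3]. The formula of [2] concerns one ligand species and $N$ identical receptors. It never exceeds $\frac12\ln N$, however quiet the transistor is, in agreement with the asymptotics of the binomial channel [4].

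Several species can do better. Aminian *et al.* [5] studied receivers that count the bound ligands of each species separately. A single FET provides no such counts. It was suggested in [6] that one FET can still serve several species if their effective charges differ enough, and two binary signals were multiplexed into one concentration in [7]. To our knowledge, the capacity available from such designs has not been determined.

In this paper, we determine it for independent single-site receptors and memoryless Gaussian readout noise. For a fixed number of species and a fixed release range, our bounds differ by $O(\ln\ln N)$. If the FET cannot resolve one ligand, the receiver of [2] with a suitable affinity is optimal to within a constant. Below that noise level, each halving of the noise adds one bit to the leading term, until that term has doubled. Each further halving adds only half a bit, until all species are fully used.

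The main contribution is the converse in this last regime. It must exclude every arithmetic arrangement of charges that might separate the signals while aligning their binding noises. The proof borrows from inverse Littlewood–Offord theory [8]–[10] the idea of rounding weights to a lattice chosen by one good frequency. It also uses least representations of sums [11] and the support bound of [12]. The closest combinatorial work that we know is [13], which compares the number of subset sums with their concentration. Our construction has the same multiscale form as the example conjectured there to be extremal. We need an entropy statement at finite resolution, and we prove it directly.

Section II describes the model. Section III derives the capacity, Section IV discusses its dependence on the parameters, and Section V concludes.

## II. MC System Model

We keep the synchronized, memoryless diffusion channel of [2], in which the sampled concentration is proportional to the number of molecules released. The transmitter now has $m$ species. It releases $N_{tx,i}\in[N_{tx}^{min},N_{tx}^{max}]$ molecules of species $i$, and these numbers are treated as continuous, as in [2]. We write the input as $U\in[0,R]^m$, where
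$$U_i=\ln\frac{N_{tx,i}}{N_{tx}^{min}},\qquad R=\ln\frac{N_{tx}^{max}}{N_{tx}^{min}}.$$
The default setting of [2] is $R=\ln10$.

The receiver has $N$ receptors, which are independent given the input. Throughout, $R\ge1$ and $N\ge2m$. Each receptor has finitely many states, and in each state it is empty or holds one ligand. At equilibrium under input $u$, the probability of a state is proportional to its statistical weight. This weight is a constant for an empty state, and a constant times $e^{u_i}$ for a state holding species $i$. The constants are arbitrary and may differ between receptors. The model therefore covers unequal affinities, competition between species, and conformational states.

Each state contributes a fixed current. By Debye screening, a ligand held at distance $l$ contributes in proportion to its charge times $e^{-l/\lambda_D}$, where $\lambda_D$ is the Debye length. Our unit of current is the largest magnitude permitted for one receptor, which is $g_{FET}\psi_L$ in the notation of [2]. The output is then
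$$Y=\sum_{j=1}^N W_j+\sigma Z,\qquad |W_j|\le1.\tag{1}$$
Here $W_j$ is the contribution of receptor $j$, and $Z$ is an independent standard Gaussian variable. The normalized $1/f$ noise level is $\sigma=\sigma_F/(g_{FET}\psi_L)>0$.

Let $P_{j,u}$ be the law of $W_j$ under input $u$. Changing $u$ to $u'$ changes each statistical weight, and hence their sum, by a factor of at most $e^{\|u-u'\|_\infty}$. Thus, as measures,
$$P_{j,u}\le e^{2\|u-u'\|_\infty}P_{j,u'}.\tag{2}$$
Our upper bounds use only (1), (2) and conditional independence.

We define $C^*$ as the supremum of $I(U;Y)$ over all such receptor layers and all input distributions. The receiver of [2] has $m=1$ and identical receptors with $W_j\in\{0,1\}$. In terms of the extreme binding probabilities $p_\pm$, the approximation obtained there is
$$\tfrac12\ln\frac N{2\pi e}+\ln\Big[\sin^{-1}\big(L(2p_+-1)\big)-\sin^{-1}\big(L(2p_--1)\big)\Big],\qquad L=\Big(1+\frac{4\sigma^2}N\Big)^{-1/2}.$$
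The bracket is at most $\pi L$, so this value is at most $\min\{\frac12\ln N,\ln(N/\sigma)\}$.

## III. Capacity

We compare $C^*$ with $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3,\Phi_4\}$, where
$$\Phi_1=\tfrac m2\ln N,\quad \Phi_2=\ln^+\tfrac N\sigma,\quad \Phi_3=\tfrac12\ln N+\ln^+\tfrac1\sigma,\quad \Phi_4=\tfrac34\ln N+\tfrac12\ln^+\tfrac1\sigma.$$
In this section, all constants implied by $O(\cdot)$ are absolute. We write $h$ for differential entropy and $\varphi_\sigma$ for the density of $\sigma Z$. We use the standard bounds
$$I(X;Y)\le H(T)+I(X;Y|T),\qquad I(X;Y)\le \mathbb E\,D(P_{Y|X}\|Q),\tag{3}$$
valid for any discrete variable $T$ and any distribution $Q$. We also use that a density bounded by $b$ has entropy at least $-\ln b$, and that a variable of variance $v$ has entropy at most $\frac12\ln(2\pi ev)$.

### A. An achievable rate

We let the bound counts of the different species form the digits of one number.

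**Lemma 1.** *Let $k\le m$, and let $n_1,\dots,n_k$ be positive integers with sum at most $N$. Put $w_1=1$ and $w_i=w_{i-1}/(n_i+1)$. If $k=1$ or $\sigma\le w_{k-1}$, then*
$$C^*\ge\tfrac12\sum_{i<k}\ln n_i+\ln\min\{\sqrt{n_k},\,n_kw_k/\sigma\}-O(k).$$

*Proof.* Give species $i$ a group of $n_i$ specific receptors. Each contributes $w_i$ when bound and zero otherwise, and is bound with probability $p_i=1/(1+e^{R/2-u_i})$. Unused receptors contribute zero.

The range of $p_i$ is an interval of length $\Delta=\tanh(R/4)\ge\tanh(1/4)$. Choose the $p_i$ independently and uniformly in this interval, and let $K_i$ be the bound count of group $i$. For any $\tau\ge0$, the error $K_i+\tau Z-n_ip_i$ has variance at most $n_i/4+\tau^2$. Hence
$$I(p_i;K_i+\tau Z)\ge\ln(\Delta n_i)-\tfrac12\ln\big(2\pi e(n_i/4+\tau^2)\big).\tag{4}$$
This proves the case $k=1$.

For $k\ge2$, consider $G=\sum_{i<k}(w_i/w_{k-1})K_i$. It is an integer whose mixed-radix digits are $K_1,\dots,K_{k-1}$. The difference
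$$Y/w_{k-1}-G=K_k/(n_k+1)+\sigma Z/w_{k-1}$$
has second moment at most 2. With $\Theta$ independent and uniform on $[-\frac12,\frac12]$,
$$H(G|Y)=h(G+\Theta|Y)\le\tfrac12\ln\big(2\pi e(2+\tfrac1{12})\big)<2.\tag{5}$$
Thus $I(U;Y)\ge I(U;Y,G)-2$. The pair $(Y,G)$ determines $K_1,\dots,K_{k-1}$ and $K_k+\sigma Z/w_k$. These are the outputs of $k$ independent channels with independent inputs, and (4) applies to each. ∎

To choose the groups, put $n=\lfloor N/m\rfloor\ge N/(2m)$. Replacing $N$ by $n$ lowers $\Phi$ by at most $m\ln(2m)$. There are three cases.

* If $m=1$ or $\sigma\ge1$, take one group of size $n$. Together with $C^*\ge0$, Lemma 1 gives $\min\{\frac12\ln n,\ln^+(n/\sigma)\}-O(1)$.

* If $m\ge2$ and $n^{-1/2}\le\sigma<1$, take two groups of size $n$. The rate is at least $\frac12\ln n+\ln(1/\sigma)-O(1)$.

* If $m\ge2$ and $\sigma<n^{-1/2}$, put $M=1/(\sigma\sqrt n)>1$. Give the first and last groups size $n$. Between them insert at most $m-2$ groups, each of size at most $n$, whose product $\Pi=\prod_{1<i<k}(n_i+1)$ satisfies
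$$\tfrac12\min\{M,(n+1)^{m-2}\}\le\Pi\le M.$$
To do so, take as many factors $n+1$ as possible. Then take the integer part of the remaining quotient, if it is at least 2 and a species is left. Now $w_{k-1}=1/\Pi\ge\sigma\sqrt n$, so $nw_k/\sigma\ge\sqrt n/2$. The rate is at least
$$\ln n+\tfrac12\ln\Pi-O(m)\ge\min\big\{\tfrac m2\ln n,\ \tfrac34\ln n+\tfrac12\ln\tfrac1\sigma\big\}-O(m).$$

In every case,
$$C^*\ge\Phi-O(m\ln(2m)).\tag{6}$$

### B. Three elementary upper bounds

The first three terms of $\Phi$ follow from standard tools.

**Lemma 2.** *We have*

* *(a) $C^*\le\Phi_1+m\ln(2R)+\frac12$,*
* *(b) $C^*\le\Phi_2+\frac12\ln2$,*
* *(c) $C^*\le\Phi_3+\min\{R,\,m\ln\lceil R\rceil\}+O(1)$.*

*Proof.* (a) Divide the input set into $\lceil R\sqrt N\rceil^m$ cubes of side at most $N^{-1/2}$. If $u$ lies in a cube with center $\bar u$, then $|\ln(dP_{j,u}/dP_{j,\bar u})|\le N^{-1/2}$ by (2). Hoeffding's lemma gives $D(P_{j,u}\|P_{j,\bar u})\le1/(2N)$. Sum over $j$ and apply (3), with $T$ the index of the cube.

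(b) Since $|\sum_jW_j|\le N$, we have $I(U;Y)\le\frac12\ln(1+N^2/\sigma^2)$.

(c) Suppose that the input lies in a cube of side $r$. Let $v$ be the variance of $S=\sum_jW_j$ at its center. By (2), $\operatorname{Var}(S|U=u)\ge e^{-r}v$ throughout the cube. Center each $W_j$ at its mean under the central input. Then (2) and the Cauchy–Schwarz inequality give $\operatorname{Var}Y\le e^rNv+\sigma^2$.

Esseen's inequality [14] states that, for every real random variable $S$,
$$\sup_x\Pr(x\le S\le x+1)=O\Big(\int_{-1}^1|\mathbb Ee^{i\omega S}|\,d\omega\Big).$$
Fix $u$, and let $W_j'$ be an independent copy of $W_j$. Since $\cos x\le1-x^2/3$ for $|x|\le2$,
$$|\mathbb Ee^{i\omega W_j}|^2=\mathbb E\cos\big(\omega(W_j-W_j')\big)\le\exp\big(-\tfrac23\omega^2\operatorname{Var}W_j\big),\qquad|\omega|\le1.$$
Hence $S$ falls in any unit interval with conditional probability $O(\sqrt{e^r/v})$.

The suprema of $\varphi_\sigma$ over the intervals $[a,a+1]$, $a\in\mathbb Z$, sum to at most $1+1/\sigma$. The conditional density of $Y$ is therefore $O\big((1+1/\sigma)\sqrt{e^r/v}\big)$. It is also at most $1/\sigma$. Applying these two bounds to the two terms of $\operatorname{Var}Y$, we obtain
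$$e^{2I(U;Y)}\le2\pi e\,(e^rNv+\sigma^2)\,e^{-2h(Y|U)}=O\big(e^{2r}N(1+1/\sigma)^2\big).$$
(If $v=0$, the second density bound suffices.) Thus $I(U;Y)\le\Phi_3+r+O(1)$. Now take $r=R$, or divide the input set into $\lceil R\rceil^m$ cubes of side at most 1. ∎

### C. Information versus binding noise

The fourth bound comes from a trade-off. Roughly, each nat of information beyond $\frac12\ln N$ brings with it a nat of binding noise, and both must fit into an output range of $\ln(N/\sigma)$ nats.

In this subsection and the next, assume $\sigma\le1$ and put
$$\Lambda=10+\ln(N/\sigma),\qquad \eta=\frac1{10\sqrt\Lambda}.$$
Let $Y_0=S_0+\sigma Z$, where $S_0$ is independent of $Z$ and $|S_0|\le N$. Let $f$ be the density of $Y_0$, write $f_x=f(\cdot-x)$, and define
$$\delta(x)=\big\|\sqrt{f_x}-\sqrt f\,\big\|_2.$$
We first show that shifts with small $\delta$ carry little information.

**Lemma 3.** *If $\delta(x)\le1$, then $|x|\le6N$. If $\xi$ is independent of $Y_0$ and $\delta(\xi)^2\le1/\Lambda$ almost surely, then*
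$$I(\xi;Y_0+\xi)=h(Y_0+\xi)-h(Y_0)\le14.$$

*Proof.* If $x>6N$, both $\Pr(Y_0>3N)$ and $\Pr(Y_0+x\le3N)$ are at most $\Pr(Z>2)<0.023$. Hence $\int\sqrt{ff_x}\le2\sqrt{0.023}<\frac12$, and $\delta(x)>1$. Since $\delta$ is even, the first claim follows.

Let $q(y)=N/(\pi(N^2+y^2))$ and $|x|\le6N$. With $\zeta=y-S_0-x$, we have $N^2+y^2\le99N^2+2\zeta^2$. Therefore
$$\frac{f_x(y)}{q(y)}\le\frac\pi N\sup_\zeta\,(99N^2+2\zeta^2)\varphi_\sigma(\zeta)\le\frac{130N}\sigma\le e^\Lambda.$$
Put $\bar f=(f+q)/2$. The ratio $f_x/\bar f$ is at most 4 where $f_x\le2f$, and at most $2e^\Lambda$ elsewhere. The set where $f_x>2f$ has $f_x$-probability at most $\delta(x)^2/(1-2^{-1/2})^2\le12\delta(x)^2$. Thus
$$D(f_x\|\bar f)\le\ln4+12\Lambda\delta(x)^2,$$
and (3) gives the second claim. ∎

Next we need a covering lemma. It produces the factor two in the trade-off.

**Lemma 4.** *Let $\|\cdot\|:\mathbb Z\to[0,\infty)$ be subadditive, with $\|0\|=0$, and suppose that $\mathcal B=\{a:\|a\|\le\eta\}$ is finite. Let $A\ge1$ be an integer and $s=2\log_2(4A)$. Consider all finite sums $\sum_ja_j$ of integers satisfying*
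$$|a_j|\le A,\qquad\sum_j\|a_j\|^2\le\eta^2/s.$$
*These sums are covered by at most $|\mathcal B|$ translates of $\mathcal B$.*

*Proof.* Describe a sum by its vector of multiplicities $z=(z_a)_{|a|\le A}$. Its value is $\sum_aaz_a$, and its cost is $\sum_az_a\|a\|^2$. Order these vectors first by cost, then by $\sum_az_a$, and then lexicographically. Adding a fixed vector preserves the order. Every nonempty set has a least element, because only finitely many costs lie below any bound.

Call $z$ minimal if it is the least vector with its value. Distinct minimal vectors have distinct values. If $z$ is minimal and $0\le y\le z$ coordinatewise, then $y$ is minimal. Otherwise, replacing $y$ inside $z$ by a smaller vector of the same value would decrease $z$.

Suppose that a minimal $z$ has $r\ge1$ nonzero coordinates. The $2^r$ zero-one vectors below it have distinct values in $[-rA,rA]$. Hence $2^r\le3rA\le4A\,2^{r/2}$, which gives $r\le s$.

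Now take a sum as in the statement, and let $z$ be the minimal vector with that value. Its cost is at most $\eta^2/s$. For $\|a\|>0$, put $\ell_a=\lceil\eta/(s\|a\|)\rceil$ and divide with remainder:
$$z_a=x_a+\ell_ay_a,\qquad0\le x_a<\ell_a.$$
For $\|a\|=0$, put $x_a=z_a$, $y_a=0$ and $\ell_a=1$. In both cases,
$$x_a\|a\|\le\eta/s,\qquad y_a\|a\|\le(s/\eta)\,z_a\|a\|^2.$$
Sum the first inequality over the at most $s$ nonzero coordinates, and sum the second using the cost bound. By subadditivity, the values of both $x$ and $y$ lie in $\mathcal B$.

Since $y\le z$, the vector $y$ is minimal and is determined by its value. There are thus at most $|\mathcal B|$ possible vectors $y$. The given sum lies in $\sum_aa\ell_ay_a+\mathcal B$, and the numbers $\ell_a$ do not depend on the sum. ∎

We can now state the trade-off precisely.

**Lemma 5.** *Let $(X_j)$ be a family of at most $N$ random variables in $[-2,2]$, with any joint law, independent of $(S_0,Z)$. Put $V=\sum_jX_j$ and $\kappa=\sum_j\mathbb E\,\delta(X_j)^2$. Then*
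$$h(Y_0+V)-h(Y_0)\le h(Y_0)-h(\sigma Z)+\tfrac12\ln N+O(\ln\Lambda+\kappa\Lambda^4).\tag{7}$$
*Consequently,*
$$h(Y_0+V)-h(Y_0)\le\Phi_4+O(\ln\Lambda+\kappa\Lambda^4).\tag{8}$$

*Proof.* Since $|S_0+V|\le3N$,
$$h(Y_0+V)-h(\sigma Z)\le\tfrac12\ln(1+9N^2/\sigma^2)\le\Lambda.\tag{9}$$
Adding (7) and (9) and dividing by two gives (8). It remains to prove (7).

*Step 1: choice of a frequency.* Let $\mu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem,
$$\delta(x)^2=\int4\sin^2(\omega x/2)\,\mu(d\omega).$$
Adding $S_0$ cannot increase Hellinger distance, so $\delta(x)^2\le2(1-e^{-x^2/(8\sigma^2)})\le x^2/(4\sigma^2)$. Dividing by $x^2$ and letting $x\to0$, Fatou's lemma gives $\int\omega^2d\mu\le1/(4\sigma^2)$.

Choose $t_0>0$ with $\mu(|\omega|>t_0)=\eta^2$. The even function
$$F(\omega)=\sum_j\mathbb E\,4\sin^2(\omega X_j/2)$$
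has $\mu$-integral $\kappa$. Condition $\mu$ on $|\omega|>t_0$. By Markov's inequality, the events $F>2\kappa/\eta^2$ and $|\omega|>1/(\sigma\eta)$ then have probabilities at most $\frac12$ and $\frac14$. Hence there is a $t$ with
$$t_0<t\le1/(\sigma\eta),\qquad F(t)\le2\kappa/\eta^2.\tag{10}$$

Define $\nu\ge0$ by
$$\nu(x)^2=\int_{|\omega|\le t_0}4\sin^2(\omega x/2)\,\mu(d\omega).$$
It is subadditive by Minkowski's inequality. It also satisfies $\nu\le\delta$, $\nu(x)\le t|x|$ and $\delta^2\le\nu^2+4\eta^2$. In particular,
$$\nu(x)\le8\eta\quad\Longrightarrow\quad\delta(x)^2\le1/\Lambda.\tag{11}$$

*Step 2: rounding.* Put $g=2\pi/t$ and write $X_j=g(a_j+\theta_j)$, with $a_j\in\mathbb Z$ and $|\theta_j|\le\frac12$. We will apply Lemma 4 with
$$\|a\|=\nu(ga),\qquad A=\lceil1/(\sigma\eta)\rceil.$$
Then $|a_j|\le A$ and $s=O(\Lambda)$. The set $\mathcal B$ is finite by (11) and Lemma 3.

Since $4\sin^2(\pi\theta)\ge16\theta^2$ for $|\theta|\le\frac12$, (10) gives $\mathbb E\sum_j\theta_j^2\le\kappa/(8\eta^2)$. Also $\|a_j\|\le\delta(X_j)+2\pi|\theta_j|$. Thus $\sum_j(\|a_j\|^2+\theta_j^2)$ has mean $O(\kappa\Lambda)$. By Markov's inequality, the event
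$$\mathcal E=\Big\{\sum_j\big(\|a_j\|^2+\theta_j^2\big)\le\eta^2/s\Big\}$$
fails with probability $O(\kappa\Lambda^3)$.

*Step 3: a short description of $V$.* On $\mathcal E$, Lemma 4 gives $\sum_ja_j=T_1+b$, where $b\in\mathcal B$ and $T_1$ takes at most $|\mathcal B|$ values. Also $|\sum_j\theta_j|\le\sqrt N$ by Cauchy–Schwarz. Rounding toward zero to a multiple of $\eta$, write $\sum_j\theta_j=T_2+\theta$. Here $|\theta|\le\eta$, and $T_2$ takes at most $2\sqrt N/\eta+1$ values. Therefore
$$V=g(T_1+T_2)+\xi,\qquad\nu(\xi)\le\|b\|+2\pi|\theta|\le8\eta.$$

Let $T=(T_1,T_2)$ on $\mathcal E$, and let $T$ take one additional value off $\mathcal E$. It is a function of $(X_j)$, so conditioning on it leaves $Y_0$ unchanged and independent of $V$. Given a value of $T$, the information between $V$ and $Y_0+V$ is at most 14 on $\mathcal E$, by (11) and Lemma 3. Off $\mathcal E$ it is at most $\Lambda$, as in (9). Now (3) gives
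$$h(Y_0+V)-h(Y_0)\le\ln|\mathcal B|+\tfrac12\ln N+O(\ln\Lambda+\kappa\Lambda^4).\tag{12}$$

*Step 4: the size of $\mathcal B$.* Let $\xi'$ be uniform on $g\mathcal B$ and independent of everything else. Since $\varphi_\sigma$ is unimodal, $\sum_{a\in\mathbb Z}\varphi_\sigma(y-ga)\le1/g+1/\sigma$. The density of $\sigma Z+\xi'$ is therefore at most $(1/g+1/\sigma)/|\mathcal B|$. By (11) and Lemma 3,
$$h(Y_0)+14\ge h(Y_0+\xi')\ge h(\sigma Z+\xi')\ge\ln|\mathcal B|-\ln(1/g+1/\sigma).$$
As $g\ge\sigma\eta$, we get $\ln|\mathcal B|\le h(Y_0)-h(\sigma Z)+O(\ln\Lambda)$. Substituting this into (12) proves (7). ∎

### D. The fourth upper bound

To apply Lemma 5, we split the receptors into a large part that produces only noise and a small part that carries the signal.

**Lemma 6.** *For $\sigma\le1$,*
$$C^*\le\Phi_4+m\ln\lceil R\Lambda^5\rceil+O(\ln\Lambda).$$

*Proof.* Put $\gamma=\Lambda^{-5}$ and divide the input set into $\lceil R/\gamma\rceil^m$ cubes of side at most $\gamma$. By (3), it suffices to prove $I(U;Y)\le\Phi_4+O(\ln\Lambda)$ when $U$ lies in one cube.

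Let $P_j$ be the law of $W_j$ at the center of that cube. By (2), $e^{-\gamma}P_j\le P_{j,u}\le e^\gamma P_j$. Hence
$$P_{j,u}=(1-\gamma)P_j+\gamma Q_{j,u}$$
for probability measures $Q_{j,u}\le3P_j$.

We realize the channel as follows. A random set $J$ contains each index independently with probability $\gamma$. For every $j$, draw $W_j^0\sim P_j$ and $\widetilde W_j\sim Q_{j,U}$, with all draws independent given $U$. Receptor $j$ contributes $\widetilde W_j$ if $j\in J$, and $W_j^0$ otherwise. Define
$$Y_J=\sum_{j\notin J}W_j^0+\sigma Z,\qquad X_j=\widetilde W_j-W_j^0,\qquad V=\sum_{j\in J}X_j.$$

Given $J$, the variables $W_j^0$ with $j\in J$ are independent of $Y$, and $Y_J+V=Y-\sum_{j\in J}W_j^0$. Thus $h(Y|J)\le h(Y_J+V|J)$. Moreover, $h(Y|U,J)\ge h(Y_J|J)$, and $J$ is independent of $U$. It follows that
$$I(U;Y)\le I(U;Y|J)\le h(Y_J+V|J)-h(Y_J|J).$$
For each fixed $J$, Lemma 5 applies with $Y_0=Y_J$ and the family $(X_j)_{j\in J}$. Write $\delta_J$ and $\kappa_J$ for the corresponding quantities. By (8), it remains to show that $\mathbb E\kappa_J=O(\Lambda^{-4})$.

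Let $W,W'$ be independent with law $P_j$, and put $\varepsilon_j(J)=\mathbb E\,\delta_J(W-W')^2$. Since $Q_{j,u}\le3P_j$,
$$\kappa_J\le3\sum_{j\in J}\varepsilon_j(J).$$

Fix $J$ and $j\notin J$, so that $Y_J=W_j^0+Y_{J\cup\{j\}}$. Let $f$ be the density of $Y_{J\cup\{j\}}$ and $\tilde f$ the density of $Y_J$. Using $D(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$,
$$I(W_j^0;Y_J)\ge\mathbb E\Big\|\sqrt{f_W}-\sqrt{\tilde f}\,\Big\|_2^2\ge\tfrac12\,\mathbb E\big\|\sqrt{f_W}-\sqrt{f_{W'}}\big\|_2^2=\tfrac12\varepsilon_j(J\cup\{j\}).$$
The second inequality holds because the mean minimizes the expected squared distance in $L^2$. The $W_j^0$ are independent, so
$$\sum_{j\notin J}I(W_j^0;Y_J)\le I\big((W_j^0)_{j\notin J};Y_J\big)\le\tfrac12\ln(1+N^2/\sigma^2)\le\Lambda.$$

Adding an index to a set multiplies its probability by $\gamma/(1-\gamma)$. Averaging over $J$, we obtain
$$\mathbb E\sum_{j\in J}\varepsilon_j(J)=\frac\gamma{1-\gamma}\,\mathbb E\sum_{j\notin J}\varepsilon_j(J\cup\{j\})\le4\gamma\Lambda.$$
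Hence $\mathbb E\kappa_J\le12\Lambda^{-4}$. ∎

### E. The resulting capacity

**Theorem 1.** *There is an absolute constant $c$ such that, in the model of Section II, for all $m\ge1$, $N\ge2m$, $R\ge1$ and $\sigma>0$,*
$$\Phi-c\,m\ln(2m)\ \le\ C^*\ \le\ \Phi+c\,m\ln(3mR\ln N).$$
*If in addition $\sigma\ge N^{-1/2}$, then $|C^*-\Phi|\le cR$.*

*Proof.* The lower bound is (6). Lemma 2 gives the upper bound when $\Phi$ equals $\Phi_1$, $\Phi_2$ or $\Phi_3$. If $\Phi=\Phi_4$, then $\Phi_4\le\Phi_3$ forces $\sigma\le1$, and $\Phi_4\le\Phi_1$ forces $\ln(1/\sigma)\le m\ln N$. Thus $\Lambda\le10+2m\ln N$, and Lemma 6 gives the upper bound.

Now let $\sigma\ge N^{-1/2}$, so that $\Phi_3\le\Phi_4$ and $\Phi_3\le\ln N$. If $m=1$, the last claim follows from (6) and Lemma 2. If $m\ge2$, then $\Phi=\min\{\Phi_2,\Phi_3\}$ does not depend on $m$. Apply Lemma 2(b) and (c), and apply (6) with only two species in use. ∎

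## IV. Results

We first examine the effect of the readout noise. Let $\sigma=N^{-\beta}$, with $\beta$, $m$ and $R$ fixed. Table I lists the limit of $C^*/\ln N$ given by Theorem 1.

**Table I. Capacity pre-log of the best single-FET receiver**

| Noise exponent | One species | $m\ge2$ species |
|---|---|---|
| $\beta\le-1$ | $0$ | $0$ |
| $-1\le\beta\le-\frac12$ | $1+\beta$ | $1+\beta$ |
| $-\frac12\le\beta\le0$ | $\frac12$ | $\frac12$ |
| $0\le\beta\le\frac12$ | $\frac12$ | $\frac12+\beta$ |
| $\frac12\le\beta\le m-\frac32$ | $\frac12$ | $\frac34+\frac\beta2$ |
| $\beta\ge m-\frac32$ | $\frac12$ | $\frac m2$ |

For $\sigma\ge1$, the receiver of [2] is within $O(R)$ nats of the optimum, provided that its dissociation constant is at the geometric center of the concentration range. This follows from Lemma 2 and the case $k=1$, $n_1=N$ of Lemma 1, and it holds uniformly in $m$. Charge diversity changes the pre-log only when the FET resolves less than one ligand.

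For $\sigma<1$, the one-species pre-log stays at $\frac12$, while a second species raises it to 1 at $\sigma=N^{-1/2}$. Each further species requires a reduction of $\sigma$ by another factor of $N$. In comparison, $m$ separate FETs reach the pre-log $m/2$ already at $\sigma=\sqrt N$. A single FET needs noise smaller by a factor of $N^{m-1+o(1)}$ to match them, however its charges are chosen.

Next we consider the release range. It enters the upper bound of Theorem 1 only through $m\ln R$. Table I is therefore unchanged even if $N_{tx}^{max}/N_{tx}^{min}$ grows as any fixed power of $N$.

Debye screening, which is a loss in [2], supplies the weights of Lemma 1. With equally charged ligands, the receptors of group $i$ should be longer than those of group $i-1$ by $\lambda_D\ln(n_i+1)$. At the default ionic strength of [2], $\lambda_D\approx1.76$ nm, so this step is about 12 nm for $n_i=1000$. The construction assumes that these lengths are exact. The converse also covers receptors whose lengths fluctuate independently among finitely many values.

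Finally, the error term of Theorem 1 must depend on $m$. Let $R\ge5$, $\sigma=N^{-10}$ and $m=\lfloor10\log_2N\rfloor$, with $N$ large. Give species $i$ one receptor of weight $2^{1-i}$, with the affinity used in Lemma 1. Choose the $U_i$ independently and uniformly from $\{0,R\}$.

Each receptor is then a binary symmetric channel with crossover probability at most $1/(1+e^{5/2})$, and carries more than 0.6 bit. The integer $2^{m-1}\sum_jW_j$ determines all $m$ states. Since $2^{m-1}\sigma\le1$, its entropy given $Y$ is less than 2, as in (5). Hence $C^*\ge6\ln N-3$, whereas $\Phi\le\Phi_4=5.75\ln N$. Thus
$$C^*-\Phi\ge\tfrac14\ln N-3\ge m/60-3.$$
For fixed $R$, the relation $C^*=\Phi+o(\ln N)$ therefore holds whenever $m=o(\ln N/\ln\ln N)$, and can fail when $m$ is of order $\ln N$.

## V. Conclusion

We determined how much capacity several ligand species and an arbitrary layer of independent single-site receptors can add to a single FET with memoryless Gaussian noise. For fixed $m$ and $R\ge1$, the answer is accurate to $O(\ln\ln N)$ at every noise level, and to a constant for $\sigma\ge N^{-1/2}$. Receptors of graded lengths are optimal to this accuracy.

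The constants were not optimized, so the result is a scaling law and does not give a numerical prediction for a particular device. We do not know whether the $\ln\ln N$ term can be removed. Cooperative receptors and noise with memory are not covered.
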